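\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\cost}{cost}
\newcommand{\ba}{\beta^{\mathrm a}}
\newcommand{\bs}{\beta^{\mathrm s}}
\newcommand{\ra}{r^{\mathrm a}}
\newcommand{\rs}{r^{\mathrm s}}
\newcommand{\xa}{x^{\mathrm a}}
\newcommand{\xs}{x^{\mathrm s}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Optimal Lockdown Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lockdown should stop an epidemic at the least possible economic cost. For SIS and COVID-19 models on a strongly connected network with susceptible people at every location, Ma, Liu and Olshevsky reduced the search for the cheapest stabilizing lockdown to matrix balancing, provided that activity is allowed to increase or that a high-spread condition holds. For the remaining case, on networks built from travel rates, they stated an $\widetilde O(n^3)$ bound based on semidefinite programming, where $n$ is the number of locations. Here we prove their whole theorem from the Perron--Frobenius theorem, the inequality $e^t\ge 1+t$, and Gaussian elimination. For networks built from travel rates the proof gives more: the balancing has a closed form, and the remaining case is solved exactly with $O(n^3)$ arithmetic operations and $n$ square roots.
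\end{abstract}

\section{Introduction}

Restricting activity at one location changes the spread of infection at many others, so the restrictions on a network have to be chosen together. Ma, Liu and Olshevsky \cite{MLO} posed this choice as the minimization of an economic cost under an eigenvalue bound that makes infections decay at a given rate. Their main theorem concerns strongly connected networks with susceptible people everywhere, and it has three parts. If activity may rise above its normal level, the problem reduces to matrix balancing. Under a high-spread condition, forbidding such a rise changes nothing. Without that condition, the problem with the prohibition can be solved in $\widetilde O(n^3)$ time on networks built from travel rates.

The original proof of the first two parts passes through a matrix splitting lemma and two intermediate optimization problems. Its last step was later shortened by Ofir, Bullo and Margaliot \cite{OBM}. The third part has a separate proof, which uses a solver for covering semidefinite programs, an eigendecomposition, a search over the optimal value, and estimates of several condition numbers.

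Here we derive all three parts from three short lemmas. The first describes the stabilizing lockdowns, for all the epidemic models at once. The second says that balanced weights certify optimality. The third finds suitable weights for travel networks by eliminating one location at a time. The idea that replaces the semidefinite program is to \emph{lower the cost coefficients of the locations that should stay fully open, until the explicit unconstrained optimum respects the constraint}.

\section{Results}

The models and the optimization problems are those of \cite{MLO}. Inequalities between vectors are entrywise, and $\one$ is the all-ones vector.

\medskip
\noindent\textbf{Network epidemic models.}
Infection moves among $n$ locations according to a nonnegative matrix $A$. The vector $s$ holds the susceptible fractions. In the COVID-19 model, the asymptomatic and symptomatic fractions $\xa,\xs$ obey
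\[
\dot s=-\diag(s)A(\ba\xa+\bs\xs),\qquad
\dot x^{\mathrm a}=-\dot s-(\epsilon+\ra)\xa,\qquad
\dot x^{\mathrm s}=\epsilon\xa-\rs\xs .
\]
The SIS and SIR models have one infected class, with $\dot x=\beta\diag(s)Ax-\gamma x$. In the former $s=\one-x$, and in the latter $\dot s=-\beta\diag(s)Ax$. All rates are nonnegative, and the disease is transmissible: $\beta>0$, respectively $\ba+\bs\epsilon>0$. Put $S=I$ for the SIS model and $S=\diag(s(t_0))$ for the others, where $t_0$ is the time at which the lockdown starts.

\medskip
\noindent\textbf{Lockdown model.}
We are given a factorization $A=CB^\top$ into nonnegative $n\times n$ matrices, where $B$ and $C$ have no zero column. A lockdown is a vector $z>0$ of activity levels, and it replaces $A$ by $A_z=C\diag(z)B^\top$. The main example is the \emph{travel model}, which comes from \cite{BCF}:
\begin{equation}\label{eq:travel}
C=\tau,\qquad B^\top=\diag(m)^{-1}\tau^\top\diag(N),\qquad m_i=\sum_k N_k\tau_{ki}>0 .
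\end{equation}
Here $N_k>0$ is the population of location $k$, and $\tau_{ki}\ge0$ is the rate of travel from $k$ to $i$.

Fix a decay rate $\alpha\ge0$. We call $z$ \emph{stabilizing} if $\lambda_{\max}(M_z)\le-\alpha$, where $\lambda_{\max}$ is the largest real part of an eigenvalue and
\[
M_z=\beta SA_z-\gamma I\quad\text{(SIS, SIR)},\qquad
M_z=\begin{pmatrix}\ba SA_z-(\epsilon+\ra)I&\bs SA_z\\ \epsilon I&-\rs I\end{pmatrix}\quad\text{(COVID-19)}.
\]

\medskip
\noindent\textbf{Lockdown cost.}
Given coefficients $c_i>0$, let
\[
\cost(z)=\sum_i c_i\Big(\frac1{z_i}-1\Big).
\]
The \emph{unconstrained problem} is to minimize this cost over all stabilizing $z$. The \emph{constrained problem} also requires $z\le\one$.

\subsection{Analytical Results}

\noindent\textbf{Main theoretical contribution.}
Suppose that $A$ is strongly connected, that $s(t_0)>0$, and that the rate $\alpha$ is attainable. We give a short proof of Theorem 4.6 of \cite{MLO}, in the explicit form of Theorem~\ref{thm:main} in the Supplementary Information (SI). Everything is governed by one matrix $P$, a scalar multiple of $B^\top SC$. If the vector $d$ balances $\diag(c)P$, then
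\[
z_i^*=\frac{d_i}{(Pd)_i}
\]
solves the unconstrained problem. Under the high-spread condition it solves the constrained problem too. In the travel model one can simply take $d_i=\sqrt{c_i/m_i}$. If the resulting lockdown violates $z\le\one$, then at most $n-1$ steps of Gaussian elimination lead to the constrained optimum.

\medskip
\noindent\textbf{An example.}
Take the SIS travel model with $n=2$, $N=(1,1)$, all $\tau_{ij}=\frac12$, $c=(1,9)$ and $\beta/(\gamma-\alpha)=\frac43$. All entries of $P$ equal $\frac23$. The vector $d=(1,3)$ gives the unconstrained optimum $(\frac38,\frac98)$. To keep location 2 at normal activity we impose $(Pd)_2=d_2$, that is, $d_2=2d_1$. Then $d=(1,2)$ gives the constrained optimum $(\frac12,1)$, of cost $1$. This is the unconstrained optimum for the lowered coefficients $(1,4)$. Truncating $(\frac38,\frac98)$ to $(\frac38,1)$ would instead cost $\frac53$.

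\section{Discussion}

The largest simplification is in the third part of the theorem. No solver is called and nothing is approximated, so there is no convergence analysis. The bound in \cite{MLO} hides logarithms of the accuracy and of quantities such as $1/\lambda_{\min}(\tau^\top\tau)$. Ours depends on $n$ alone and covers singular $\tau$, as in the example. Like \cite{MLO}, we count operations on real numbers and make no claim about bit complexity.

The travel model is used through the symmetry of $\diag(m)P$. For general $B$ and $C$ without the high-spread condition, neither the original theorem nor the present one gives an algorithm for the constrained problem.

\clearpage
\begin{center}\large\bfseries Supplementary Information\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Related Work}

The theorem is due to Ma, Liu and Olshevsky \cite{MLO}. From their proof we keep the scalar $b(\alpha)$, the exchange of the two factors of $A_z$, and the use of a diagonal entry in the high-spread case. They also use the symmetry of the travel model, following Birge, Candogan and Feng \cite{BCF}, in order to obtain a semidefinite program.

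The closest later work is Theorem 3 of Ofir, Bullo and Margaliot \cite{OBM}, a concise treatment of the passage from diagonal stabilization to balancing, with an explicit formula for the optimum. They also note a closed form for tridiagonal matrices. The same link appears in \cite[Appendix C]{MLB} and, for perturbations of fixed trace, in \cite{JSOD}. It rests on the variational description of balancing \cite{EHRS}. Our Lemma~\ref{lem:cert} condenses this known argument into one line, and we claim no novelty for it. Theorem 3 of \cite{OBM} covers neither the reduction from the COVID-19 model nor the constraint $z\le\one$. These are the steps that we mainly simplify.

The only earlier argument that we know for the third part is the one in \cite{MLO}, which invokes the solver of \cite{JLLPT}. The arXiv version of \cite{JLLPT} now opens with a notice that the analysis of its iteration count is incorrect. Our proof does not depend on that work.

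The elimination in Lemma~\ref{lem:elim} is a classical technique. It adapts Sonin's state elimination for optimal stopping \cite{So} to arbitrary nonnegative matrices. It is closely related to Chandrasekaran's method for linear complementarity problems \cite{Ch} and to the clearing algorithm of Eisenberg and Noe \cite{EN}. For related problems, in which a dominant eigenvalue is minimized under a budget, explicit designs were obtained by Wan, Roy and Saberi \cite{WRS} using Lagrange multipliers and diagonal symmetrization, and by Abad Torres and Roy \cite{AR} using balancing and Perron complements. Our contribution is to observe that elimination started from $\sqrt{c_i/m_i}$ yields both the constrained optimal lockdown and its certificate.

\section{Mathematical Background}

A nonnegative square matrix $X$ is \emph{strongly connected} if for all $i,j$ there is a $k\ge1$ with $(X^k)_{ij}>0$. Such a matrix has no zero row. We write $\rho(X)$ for the spectral radius and $\nnz(X)$ for the number of nonzero entries.

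The Perron--Frobenius theorem \cite[Theorems 8.3.1 and 8.4.4]{HJ} states that $\rho(X)$ is an eigenvalue of every nonnegative $X$, and that for strongly connected $X$ it is positive and has a positive eigenvector. By adding a multiple of $I$, we see that $\lambda_{\max}(M_z)$ is an eigenvalue of $M_z$. Also, for strongly connected $X\ge0$,
\begin{equation}\label{eq:pf}
\rho(X)\le1\iff Xy\le y\ \text{ for some } y>0 .
\end{equation}
For the forward direction, take the positive eigenvector. For the converse, note that the nonnegative matrix $\diag(y)^{-1}X\diag(y)$ has row sums at most $1$.

\subsection{Matrix Balancing}\label{sec:bal}

A vector $d>0$ \emph{balances} a nonnegative matrix $W$ if, for each $k$, row $k$ and column $k$ of $(W_{ij}d_j/d_i)$ have the same sum. The matrix balancing problem is to find such a vector; see \cite{CMTV} for fast algorithms.

Every strongly connected $W$ can be balanced \cite{EHRS}, for the following standard reason. Let $f(d)=\sum_{i,j}W_{ij}d_j/d_i$. On the set where $f(d)\le f(\one)$, the ratio $d_j/d_i$ is bounded whenever $W_{ij}>0$, and hence, multiplying along paths, for all $i,j$. Since $f$ is invariant under scaling of $d$, it attains its minimum over $d>0$. At a minimizer $d_k\,\partial f/\partial d_k=0$, and this quantity is the $k$th column sum minus the $k$th row sum.

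\section{Analytical Calculations}

\subsection{Lockdown Design}

If $\bs\epsilon=0$, the COVID-19 matrix $M_z$ is block triangular. The problem is then infeasible when $\alpha>\rs$, and otherwise it is the SIR problem with $\beta=\ba$ and $\gamma=\epsilon+\ra$. So we may assume $\bs\epsilon>0$ in the COVID-19 model. Define
\[
\begin{aligned}
\bar\alpha&=\gamma, & b(t)&=\frac{\beta}{\gamma-t} &&\text{(SIS, SIR)},\\
\bar\alpha&=\min(\rs,\epsilon+\ra),\quad & b(t)&=\frac{\ba+\bs\epsilon/(\rs-t)}{\epsilon+\ra-t}\quad &&\text{(COVID-19)}.
\end{aligned}
\]
In both cases $b$ is an increasing bijection from $(-\infty,\bar\alpha)$ onto $(0,\infty)$. For $\alpha<\bar\alpha$ and $d>0$, put
\[
P=b(\alpha)\,B^\top SC,\qquad \zeta_i(d)=\frac{d_i}{(Pd)_i}.
\]
The denominators are positive because $P$ is strongly connected (Lemma~\ref{lem:feas}).

\begin{assumption}[High spread]\label{as:high}
For every $i$, we have $\beta(B^\top SC)_{ii}\ge\gamma$ in the SIS and SIR models, and $(\ba+\bs\epsilon/\rs)(B^\top SC)_{ii}\ge\epsilon+\ra$ in the COVID-19 model.
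\end{assumption}

\begin{theorem}\label{thm:main}
Let $B,C\ge0$ have no zero column, let $A=CB^\top$ be strongly connected, and let $s(t_0)>0$. If $\alpha\ge\bar\alpha$, no lockdown is stabilizing. If $0\le\alpha<\bar\alpha$, the following hold for the SIS, SIR and COVID-19 models.
\begin{enumerate}
\item The unconstrained problem reduces to matrix balancing: $\diag(c)P$ can be balanced, and $\zeta(d)$ is optimal for every $d$ that balances it.
\item Under Assumption~\ref{as:high}, the constrained and unconstrained problems have the same feasible set, so the same reduction solves both.
\item In the travel model \eqref{eq:travel}, with or without Assumption~\ref{as:high}, the constrained problem can be solved exactly with $n$ square roots and $O(n^3)$ arithmetic operations and comparisons. In this model one may also take $d_i=\sqrt{c_i/m_i}$ in part 1, which solves the unconstrained problem with $n$ square roots and $O(\nnz(\tau))$ arithmetic operations.
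\end{enumerate}
\end{theorem}

This contains Theorem 4.6 of \cite{MLO}. The third part of that theorem assumes that $\tau$ is strongly connected with positive diagonal, which implies our hypotheses on $A$, $B$ and $C$. In the first two parts, the absence of zero columns is implicit in \cite{MLO}, whose lemma on connectivity of products requires it. It is also necessary: if column $i$ of $B$ or $C$ vanished, $z_i$ could be increased freely and there would be no unconstrained minimizer. The SIS problem and assumption of \cite{MLO} are written with $\beta$ absorbed into $A$, which is our case $\beta=1$. Of their COVID-19 assumption we need only the diagonal entries. Our sign for $\alpha$ is the one used in their proofs.

We begin by describing the feasible set.

\begin{lemma}\label{lem:feas}
Under the hypotheses of Theorem~\ref{thm:main}, no lockdown is stabilizing if $\alpha\ge\bar\alpha$. If $\alpha<\bar\alpha$, then $P$ is strongly connected, and $z>0$ is stabilizing if and only if $z\le\zeta(y)$ for some $y>0$.
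\end{lemma}

\begin{proof}
The matrix $K=SA_z$ has the same zero pattern as $A$, so $\rho(K)>0$. For $t<\bar\alpha$, the number $-t$ is an eigenvalue of $M_z$ if and only if $1/b(t)$ is an eigenvalue of $K$. This is immediate for SIS and SIR. For COVID-19, the second block row of $M_z\binom{v}{v'}=-t\binom{v}{v'}$ says that $v'=\epsilon v/(\rs-t)$, and the first then says that $b(t)Kv=v$.

Since $b$ is increasing and onto $(0,\infty)$, the largest real eigenvalues correspond: $\lambda_{\max}(M_z)=-t^*$, where $t^*<\bar\alpha$ solves $b(t^*)\rho(K)=1$. Thus $z$ is stabilizing if and only if $\alpha<\bar\alpha$ and $b(\alpha)\rho(K)\le1$.

Let $\alpha<\bar\alpha$. Given $i,j$, choose $p,q,k$ with $B_{pi}>0$, $C_{qj}>0$ and $((SA)^k)_{pq}>0$. Then $P^{k+1}=b(\alpha)^{k+1}B^\top(SA)^kSC$ has a positive $(i,j)$ entry, so $P$ is strongly connected. Finally, the identity $\rho(XY)=\rho(YX)$ with $X=SC$ and $Y=\diag(z)B^\top$ gives $b(\alpha)\rho(K)=\rho(\diag(z)P)$. Now apply \eqref{eq:pf} to $\diag(z)P$.
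\end{proof}

From now on $\alpha<\bar\alpha$. The next lemma proves optimality in both problems.

\begin{lemma}\label{lem:cert}
If $w>0$ and $d$ balances $\diag(w)P$, then $\zeta(d)$ minimizes $\sum_i w_i/z_i$ over all stabilizing $z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:feas}, $\zeta(d)$ is stabilizing, and any stabilizing $z$ satisfies $z\le\zeta(y)$ for some $y>0$. Write $y_i=d_ie^{g_i}$ and $F_{ij}=w_iP_{ij}d_j/d_i$. Then
\[
\sum_i\frac{w_i}{z_i}\ \ge\ \sum_{i,j}F_{ij}e^{g_j-g_i}\ \ge\ \sum_{i,j}F_{ij}(1+g_j-g_i)\ =\ \sum_{i,j}F_{ij}\ =\ \sum_i\frac{w_i}{\zeta_i(d)} .
\]
The terms in $g$ cancel because each row sum of $F$ equals the corresponding column sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
The matrix $\diag(c)P$ is strongly connected, so it can be balanced (Section~\ref{sec:bal}). Part 1 is then Lemma~\ref{lem:cert} with $w=c$. Under Assumption~\ref{as:high} we have $P_{ii}\ge b(0)(B^\top SC)_{ii}\ge1$. Hence $\zeta(y)\le\one$ for all $y>0$, and by Lemma~\ref{lem:feas} every stabilizing $z$ satisfies $z\le\one$.
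\end{proof}

The algorithm for part 3 is contained in the last lemma.

\begin{lemma}\label{lem:elim}
Given any nonnegative $n\times n$ matrix $X$ and any vector $u>0$, one can find, with $O(n^3)$ arithmetic operations and comparisons, a nonzero vector $d$ with $0\le d\le u$ whose residual $\delta=Xd-d$ satisfies
\[
\text{\rm(i)}\ \ \delta\ge0\ \text{ or }\ \delta\le0,\qquad\qquad
\text{\rm(ii)}\ \ \delta_i=0\ \text{ whenever } d_i<u_i .
\]
\end{lemma}

\begin{proof}
If $Xu\ge u$ or $Xu\le u$, as always happens when $n=1$, return $d=u$. Otherwise choose $k$ with $(Xu)_k<u_k$, that is,
\[
\sum_{j\ne k}X_{kj}u_j<(1-X_{kk})u_k .
\]
Then $X_{kk}<1$, and the numbers $h_j=X_{kj}/(1-X_{kk})\ge0$ satisfy $\sum_{j\ne k}h_ju_j<u_k$. Recursively find $(d_j)_{j\ne k}$ for the nonnegative matrix $X'=(X_{ij}+X_{ik}h_j)_{i,j\ne k}$ and the vector $(u_j)_{j\ne k}$, and put $d_k=\sum_{j\ne k}h_jd_j$. Then
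\[
0\le d_k<u_k,\qquad \delta_k=0,\qquad \delta_i=\sum_{j\ne k}X'_{ij}d_j-d_i\quad(i\ne k).
\]
So $\delta$ is the residual of the smaller problem with a zero inserted, and (i) and (ii) carry over. There are at most $n$ levels of recursion, each using $O(n^2)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
In the travel model, $m_iP_{ij}=b(\alpha)\sum_kN_kS_{kk}\tau_{ki}\tau_{kj}$ is symmetric in $i$ and $j$, and hence so is $(m_id_i^2)P_{ij}d_j/d_i$. Therefore
\begin{equation}\label{eq:sym}
\text{every } d>0 \text{ balances } \diag(w)P \text{ for the weights } w_i=m_id_i^2 .
\end{equation}
In particular, the vector $u_i=\sqrt{c_i/m_i}$ balances $\diag(c)P$. Computing $m$ and $Pu$ takes three products of $\tau$ or $\tau^\top$ with a vector, and $n\le\nnz(\tau)$. This proves the claim about the unconstrained problem.

For the constrained problem, form $P$ and apply Lemma~\ref{lem:elim} to $P$ and $u$, using $O(n^3)$ operations in all. The resulting $d$ is positive. Indeed, if $d_i=0$, then $(Pd)_i=0$ by (ii), so $d_j=0$ whenever $P_{ij}>0$, and strong connectivity would force $d=0$.

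If $Pd\le d$, then $\one\le\zeta(d)$. So $z=\one$ is stabilizing, and it is optimal because its cost is zero.

Otherwise $Pd\ge d$ by (i), so the stabilizing lockdown $z^*=\zeta(d)$ satisfies $z^*\le\one$. The weights $w_i=m_id_i^2$ satisfy $w_i\le c_i$, and by (ii) we have $z_i^*=1$ whenever $w_i<c_i$. For every stabilizing $z\le\one$ it follows that
\[
\cost(z)\ \ge\ \sum_iw_i\Big(\frac1{z_i}-1\Big)\ \ge\ \sum_iw_i\Big(\frac1{z_i^*}-1\Big)\ =\ \cost(z^*),
\]
where the middle step is Lemma~\ref{lem:cert}, which applies by \eqref{eq:sym}. Thus $z^*$ is optimal.
\end{proof}

\end{document}
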